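# The Quadratic Price of Unknown Feature Weights in Active Learning for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-medoids strategy for active domain adaptation depends on a distance that must be fixed before any target label is seen. We determine how many queries are needed to match its guarantee for every weighting of $p$ groups of features at once. With $m$ source points and a reference budget of $K$ queries, the answer is $\Theta((m+K)^2)$ for every fixed $p\ge2$. The exponent does not grow with $p$, and the constants depend neither on the size of the pool nor on the dimensions of the groups. The upper bound uses a single batch and loses only a factor $1+\varepsilon$ in the risk bound. The lower bound holds with two scalar features, for every approximation factor, and against randomized sequential learners. We also obtain the exponent $2+o(1)$ for pools of polynomial size with a slowly growing number of scalar features.

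## 1 Introduction

In active domain adaptation, a learner holds a labeled source sample and buys a few labels from a target pool. De Mathelin et al. (2022) bound the target risk of Lipschitz hypotheses by the distances from the target points to the labeled set. They minimize this criterion by K-medoids, with the source points acting as free medoids. Their conclusion proposes to improve the method by weighting the features according to their relevance to the task.

Relevance on the target domain is revealed by target labels, however, and a single batch must be chosen before these are seen. Two standard remedies are available. One can run K-medoids for every weighting in a grid, at a cost that grows with the range of the weights. One can also cluster each of the $p$ groups of features separately and intersect the clusterings, which gives up to $(m+K)^p$ cells.

We show that the true cost is quadratic. Section 2 proves that a constant number of partitions, each with $(m+K)^2$ cells, serves all weightings, and states matching lower bounds. Section 3 gives the query algorithm. Section 4 compares the results with earlier work and discusses their limits. The proofs are in the appendix.

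## 2 Active Learning with Unknown Feature Weights

### 2.1 Setup and definitions

An input $x=(x^{(1)},\dots,x^{(p)})$ consists of $p$ groups of real features. The groups may have any dimensions; for instance, they may be $p$ pretrained embeddings. For $w\in[0,\infty)^p$, let
$$d_w(x,x')=\sum_{j=1}^p w_j\,\|x^{(j)}-x'^{(j)}\|_1 .$$
Let $\mathrm{Lip}(w)$ be the set of real functions that are 1-Lipschitz for $d_w$. The Lipschitz constant is absorbed in $w$.

An *instance* consists of a source set $\mathcal S$ of $m\ge0$ points, a target pool $\mathcal T$ of $n\geq 1$ points, and a budget $K\ge1$. Points may be repeated. Write $s=m+K$ and $\|h\|=\sum_{x\in\mathcal T}|h(x)|$. The K-medoids criterion and its optimum are
$$\mathrm{cost}_w(C)=\sum_{x\in\mathcal T}d_w(x,C),\qquad \mathrm{OPT}(w)=\min_{Q\subset\mathcal T,\ 1\le|Q|\le K}\mathrm{cost}_w(\mathcal S\cup Q).$$
A learner who knows $w$ can recover any $f\in\mathrm{Lip}(w)$ with error $\|h-f\|\le\mathrm{OPT}(w)$ from $K$ queries, using the nearest labeled point. We measure the cost of not knowing $w$ in two ways.

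**Definition 1 (Competitive batches and learners).** A batch $Q\subset\mathcal T$ is *$\gamma$-competitive* if
$$\mathrm{cost}_w(\mathcal S\cup Q)\le\gamma\,\mathrm{OPT}(w)\quad\text{for all }w.$$
A learner sees the instance and the source labels, queries target labels, and outputs $h:\mathcal T\to\mathbb R$. It may be randomized and sequential. It is *$\gamma$-competitive* if, for all $w$ and all $f\in\mathrm{Lip}(w)$,
$$\Pr\big[\|h-f\|\le\gamma\,\mathrm{OPT}(w)\big]\ge 2/3 .$$
We denote by $N^{\rm crit}_\gamma$ and $N^{\rm risk}_\gamma$ the smallest batch size and the smallest number of queries that suffice on every instance with parameters $p,m,K$.

With a competitive batch, the K-medoids criterion stays small for whichever weights are fitted after labeling. A competitive learner controls the prediction error itself.

### 2.2 Portfolios of partitions

Both upper bounds come from one object.

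**Definition 2 (Portfolio).** A *marked partition* $\Pi$ is a partition of $\mathcal T$ with a point $q_A$ chosen in each cell $A$. Its value $\mathrm{val}_w(\Pi)$ is the minimum of $\|g\|$ over functions $g\ge0$ such that
$$d_w(x,x')\le g(x)+g(x')\quad\text{and}\quad g(q_A)\le g(x)\qquad\text{for all }A\in\Pi,\ x,x'\in A. \tag{1}$$
A *portfolio of ratio $\alpha$* is a nonempty set $\mathcal P$ of marked partitions such that $\min_{\Pi\in\mathcal P}\mathrm{val}_w(\Pi)\le\alpha\,\mathrm{OPT}(w)$ for all $w$.

**Proposition 1.** For all $p$ and $\varepsilon\in(0,1]$ there is a constant $B(p,\varepsilon)$ such that every instance has a portfolio of ratio $1+\varepsilon$ with at most $B(p,\varepsilon)$ partitions, each with at most $s^2$ cells.

**Proposition 2.** Suppose that an instance has a portfolio of ratio $\alpha$ with $B$ partitions of at most $M$ cells each.

1. The marked points form a $2\alpha$-competitive batch of size at most $BM$.
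2. For $\eta\in(0,1)$, there is a learner that queries one random batch of $O(B^2M/\eta^2)$ points and has the following guarantee. For arbitrary labels $y:\mathcal T\to\mathbb R$, with probability at least $2/3$,
$$\|h-y\|\le\frac{(1+\eta)^2}{1-\eta}\ \inf_{w,\ f\in\mathrm{Lip}(w)}\big(\|f-y\|+\alpha\,\mathrm{OPT}(w)\big). \tag{2}$$

### 2.3 Main results: tight bounds on the number of queries

**Theorem 1.** Let $p\ge2$ and $s=m+K\ge3$.

1. For every $\gamma>1$, $\quad s^2/48\le N^{\rm risk}_\gamma\le C(p,\gamma)\,s^2$.
2. For every $\gamma>2$, $\quad s^2/16\le N^{\rm crit}_\gamma\le C(p,\gamma)\,s^2$.
3. Both thresholds are sharp: $N^{\rm risk}_\gamma=\infty$ for $\gamma<1$, and $N^{\rm crit}_\gamma=\infty$ for $\gamma<2$ and $p\ge3$.

To see where the exponent 2 comes from, normalize the weights so that $\mathrm{OPT}(w)\le1$. By a theorem of Bárány and Lehel (1987), any finite set of such weights has a subset of constant size such that every weight lies coordinatewise between two members $u,v$ of the subset. Intersecting the optimal clusterings for $u$ and $v$ gives $s^2$ cells, and these cells are small for every weight in between.

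The lower bound depends on $m$ and $K$ only through their sum. Thus matching a *single* well-informed query can take $\Omega(m^2)$ queries.

The hard instance of Theorem 1 has an exponentially large pool, and our constant $C(p,\gamma)$ is doubly exponential in $p$. The next result addresses both points.

**Theorem 2.** Suppose that each group is one scalar feature, and let $\gamma>1$.

1. Let $p\ge2$ be a power of two, $K\ge4^p$ and $m\ge0$. There is an instance with $n$ distinct target points, where $16^{-p}K^{2-1/p}\le n\le K^2$, on which the only $\gamma$-competitive batch is the whole pool. Every $\gamma$-competitive learner needs $n/3$ queries on it.
2. For every $\delta>0$, every instance has a 2-competitive batch and a $\gamma$-competitive single-batch learner that each use at most $s^{2+\delta}(2p)^{Cp}\log(2n)$ labels, where $C=C(\delta,\gamma)$.

In particular, suppose that $m=O(K)$, that $p\to\infty$, and that $p=o(\log K/\log\log K)$. Then the worst-case number of queries over pools of size at most $K^c$, for any fixed $c\ge2$, is $K^{2+o(1)}$.

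## 3 Portfolio-Based Algorithm

The algorithm starts from a finite set $V$ of positive weights, scaled so that $\mathrm{OPT}\le1$ on $V$. Its number of queries does not depend on $|V|$. Lemma 1 shows that a suitable $V$ accounts for all weights.

1) Select the constant-size subset $V_0\subset V$ given by Lemma 2.

2) For each $u\in V_0$, take an optimal K-medoids clustering for $d_u$, with the sources as free medoids. Intersect these clusterings in pairs to obtain the portfolio.

3) Draw a constant number of uniform points from each cell of each partition. Independently, draw a validation sample from the distribution $\mu$ of Appendix B, which depends only on the partitions. Query both samples in one batch.

4) For each partition, predict on each cell the median of the labels drawn from it. Return the predictor with the smallest importance-weighted validation error.

## 4 Related Work and Discussion

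### 4.1 Related work

*Geometric query selection.* Sener and Savarese (2018) select queries by K-centers, and de Mathelin et al. (2022) by K-medoids. Guo et al. (2026) extend the latter to a regularized transport objective. In each case the guarantee concerns the distance used to select the queries. Kuzborskij and Cesa-Bianchi (2017) learn a metric during nonparametric regression, but they observe every label.

*Clustering for several objectives.* Bachem et al. (2018) and Gupta et al. (2023) fix the metric and vary the exponent of the objective. We borrow the word "portfolio" from the latter. The closest setting is that of Chakrabarty et al. (2025), who study the computational complexity of choosing one set of centers for finitely many metrics. Here the family of metrics is infinite, each metric has its own benchmark, and the resource is the number of labels.

*Tools.* We use the box covering theorem of Bárány and Lehel (1987), the domination theorem of Alon et al. (2006), and Shearer's inequality (Chung et al., 1986). Taking a union of dominating sets over many tournaments follows Pálvölgyi and Gyárfás (2014). The validation step is standard importance sampling from a well-conditioned basis (Dasgupta et al., 2009; Langberg and Schulman, 2010).

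### 4.2 Comparison with existing bounds

We know of no published bounds for the quantities in Definition 1, so we compare with what standard constructions give.

If all ratios $w_j/w_{j'}$ are at most $\kappa$, a geometric grid of weights gives a competitive batch of size $K\cdot O(1+\log\kappa)^{p-1}$. This bound becomes infinite once features may be switched off.

Intersecting the optimal clusterings of the $p$ groups, as in product quantization (Jégou et al., 2011), gives one partition with $s^p$ cells and leads to $O(s^p)$ labels. Theorem 1 lowers the exponent from $p$ to 2. It also shows that no learner can lower it further, even by estimating the weights between queries.

### 4.3 Discussion about the assumptions and limitations

Errors are measured on the pool with the absolute loss. We do not revisit the passage from the pool to the population, and we claim no bound on running time. The quadratic lower bounds use weights spread over many orders of magnitude, which the grid bound above shows to be necessary for competitive batches.

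Some restriction on $p$ is needed. Let $r=\lfloor\log_2K\rfloor\ge1$, and take $r$ blocks of eight binary features, each feature with its own weight. Let $\mathcal T$ consist of the $8^r$ vectors with one 1 per block, and put the sources at the origin. For $w=z\in\mathcal T$, the pool shows only $2^r\le K$ patterns on the support of $w$, so $\mathrm{OPT}(w)=0$. Every other point is at distance at least 1 from $z$. By Lemma 3 below, $\Omega(K^3)$ queries are needed with $p=8r$. The range of $p$ stated after Theorem 2 is therefore optimal up to a factor of about $\log\log K$.

## 5 Conclusion and Future Work

Competing with K-medoids under all weightings of a fixed number of feature groups costs $\Theta((m+K)^2)$ labels, and one batch achieves this order. We leave open the best dependence of the constant on $p$, the behavior at the two threshold values of $\gamma$, and the exact exponent for fixed $p$ when the pool has polynomial size.

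---

# Appendix

For a weight $u$, fix a set $C_u=\mathcal S\cup Q$ attaining $\mathrm{OPT}(u)$. Let $c_u(x)$ be a point of $C_u$ nearest to $x$, and let $g_u(x)=d_u(x,c_u(x))$. Then $|C_u|\le s$ and $\|g_u\|=\mathrm{OPT}(u)$. Inequalities between vectors are coordinatewise.

## A Proof of Proposition 1

**Lemma 1.** Fix an instance and $\alpha>0$. There is a nonempty finite set $V\subset(0,\infty)^p$, with $\mathrm{OPT}\le1$ on $V$, that has the following property. If a set $\mathcal P$ of marked partitions satisfies $\min_{\Pi\in\mathcal P}\mathrm{val}_w(\Pi)\le\alpha$ for all $w\in V$, then $\mathcal P$ is a portfolio of ratio $\alpha$.

*Proof.* Both $\mathrm{OPT}(w)$ and $\mathrm{val}_w(\Pi)$ are positively homogeneous and continuous in $w$. For the continuity of the latter, note that adding the constant $\max_{\mathcal T\times\mathcal T}|d_w-d_{w'}|$ to a solution of (1) for $w$ gives a solution for $w'$.

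There are finitely many nonempty sets $\mathcal P$. For each one that is not a portfolio of ratio $\alpha$, choose a weight $w$ at which it fails. By continuity we may take $w>0$. By scaling we may assume that $\mathrm{OPT}(w)\le1$ and $\min_{\Pi\in\mathcal P}\mathrm{val}_w(\Pi)>\alpha$. Let $V$ consist of these weights and one arbitrary positive weight with $\mathrm{OPT}\le1$. ∎

We use the following result.

**Box covering theorem** (Bárány and Lehel, 1987). *For each $D$ there is $\beta(D)<\infty$ such that every finite $Z\subset\mathbb R^D$ has a subset $Z_0$ of size at most $\beta(D)$ with the following property: each $z\in Z$ satisfies $\min(z',z'')\le z\le\max(z',z'')$ for some $z',z''\in Z_0$.*

Pálvölgyi and Gyárfás (2014) proved that $\beta(D)=O(2^{2^{D-1}}D\log D)$. A direct application gives $w\le u+v$, which loses a factor 2. The next lemma removes this loss.

**Lemma 2.** Let $\eta\in(0,1)$ and $\ell=1+\lceil\log_{1+\eta}(1/\eta)\rceil$. Every finite $V\subset(0,\infty)^p$ has a subset $V_0$ of size at most $\ell^p\beta(2p)$ such that each $w\in V$ satisfies
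$$w\le(1+\eta)u+\eta v\quad\text{for some }u,v\in V_0 .$$

*Proof.* Let $a_j(w)=\lfloor\log_{1+\eta}w_j\rfloor$. Split $V$ into at most $\ell^p$ classes according to the residues of the $a_j(w)$ modulo $\ell$. Assign distinct numbers $\theta(w)\in(0,1/2)$ to the elements of $V$, and lift $w$ to
$$\big(a_j(w)+\theta(w),\ a_j(w)-\theta(w)\big)_{j\le p}\in\mathbb R^{2p}.$$
Apply the box covering theorem to the lift of each class, and let $V_0$ collect the selected weights.

If $w\in V_0$, take $u=v=w$. Otherwise the lift of $w$ lies between the lifts of some $u,v\in V_0$ from its class. Fix a coordinate $j$.

If $a_j(w)\le a_j(u)$, then $w_j\le(1+\eta)u_j$.

If $a_j(w)>a_j(u)$, then $a_j(w)\pm\theta(w)>a_j(u)\pm\theta(u)$ for both signs. Hence $a_j(w)\pm\theta(w)\le a_j(v)\pm\theta(v)$ for both signs, which gives
$$a_j(v)-a_j(w)\ge|\theta(w)-\theta(v)|>0 .$$
The left side is a multiple of $\ell$. Therefore $v_j/w_j\ge(1+\eta)^{\ell-1}\ge1/\eta$. ∎

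*Proof of Proposition 1.* Take $V$ from Lemma 1 with $\alpha=1+\varepsilon$, and $V_0$ from Lemma 2 with $\eta=\varepsilon/2$. For $u,v\in V_0$, let $\Pi_{uv}$ partition $\mathcal T$ according to the pair $(c_u(x),c_v(x))$. It has at most $s^2$ cells. Put $g=(1+\eta)g_u+\eta g_v$, and mark a minimizer of $g$ in each cell.

Suppose that $w\le(1+\eta)u+\eta v$ and that $x,x'$ share a cell. The triangle inequality through their common centers gives
$$d_w(x,x')\le(1+\eta)d_u(x,x')+\eta\, d_v(x,x')\le g(x)+g(x').$$
So $\mathrm{val}_w(\Pi_{uv})\le\|g\|\le1+2\eta=1+\varepsilon$. By Lemma 1, the partitions $\Pi_{uv}$ form a portfolio of ratio $1+\varepsilon$. There are at most $\ell^{2p}\beta(2p)^2$ of them. ∎

## B Proof of Proposition 2

Fix $w$, and take $\Pi$ in the portfolio and $g$ satisfying (1) with $\|g\|\le\alpha\,\mathrm{OPT}(w)$. For $x\in A$ we have $d_w(x,q_A)\le2g(x)$. Summing over $x$ proves part 1.

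**Approximation by constants.** Let $f\in\mathrm{Lip}(w)$. By (1), the intervals $[f(x)-g(x),f(x)+g(x)]$, for $x\in A$, intersect pairwise. They therefore have a common point. Thus $f$ is within $\|g\|$ of a function that is constant on each cell.

Write the portfolio as $\Pi_1,\dots,\Pi_B$. Let $e_i$ be the distance from $y$ to the functions constant on the cells of $\Pi_i$, and let $i_*$ minimize $e_i$. We have shown that $e_{i_*}$ is at most the infimum in (2).

**Sample medians.** Let $L$ be the least odd integer with $L\ge324/\eta^2$. Draw $L$ independent uniform points from each cell of each $\Pi_i$. Let $h_i$ equal, on each cell, the median of the labels drawn from it.

Fix a cell $A$. A threshold $t$ splits its labels into those at most $t$ and those above $t$. Let $\theta=\theta(t)\le1/2$ be the fraction on the minority side. The mean absolute error of a constant $c$ on $A$ is the integral over $t$ of the fraction of labels that $t$ separates from $c$. For a true median this is $\int\theta(t)\,dt$.

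For the sample median, the expected integrand is $\theta+(1-2\theta)P$, where $P$ is the probability that most of the sample falls on the minority side. For $\theta<1/2$, Markov's and Chebyshev's inequalities give
$$P\le2\theta\qquad\text{and}\qquad P\le\frac{4\theta}{L(1-2\theta)^2}.$$
Taking the geometric mean gives $(1-2\theta)P\le3\theta/\sqrt L$, which also holds when $\theta=1/2$. Hence $\mathbb E\|h_i-y\|\le(1+3/\sqrt L)e_i$.

Since $\|h_i-y\|\ge e_i$ always, Markov's inequality shows that, with probability at least $5/6$,
$$\|h_{i_*}-y\|\le(1+\eta)e_{i_*}. \tag{3}$$

**Validation.** Let $W$ be the span of the indicators of all the cells, and let $D=\dim W\le BM$. By Auerbach's lemma, $W$ has a basis $\varphi_1,\dots,\varphi_D$ with $\|\varphi_k\|=1$ in which every $\varphi\in W$ has coefficients of absolute value at most $\|\varphi\|$. Set
$$\mu(x)=\frac1D\sum_k|\varphi_k(x)|.$$
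This is a probability distribution on $\mathcal T$, and $|\varphi(x)|\le D\mu(x)\|\varphi\|$ for all $\varphi\in W$. It is positive everywhere because $W$ contains the constants.

Draw $L'=\lceil6B^2M/\eta^2\rceil$ independent points $X_t$ from $\mu$. Output the $h\in\{h_1,\dots,h_B\}$ that minimizes
$$\widehat E(h)=\frac1{L'}\sum_t\frac{|h(X_t)-y(X_t)|}{\mu(X_t)}.$$
Condition on the $h_i$. The difference $\widehat E(h_i)-\widehat E(h_{i_*})$ has mean $\|h_i-y\|-\|h_{i_*}-y\|$. Its variance is at most
$$\frac1{L'}\sum_x\frac{|h_i(x)-h_{i_*}(x)|^2}{\mu(x)}\le\frac D{L'}\|h_i-h_{i_*}\|^2 .$$
By Chebyshev's inequality and a union bound, with probability at least $5/6$ every such difference is within $\eta\|h_i-h_{i_*}\|$ of its mean. The output then satisfies
$$\|h-y\|-\|h_{i_*}-y\|\le\eta\big(\|h-y\|+\|h_{i_*}-y\|\big).$$
Together with (3), this proves (2). None of the at most $BML+L'$ query locations depends on a label. ∎

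## C Proof of Theorem 1

The upper bounds follow from Propositions 1 and 2 with $\varepsilon$ and $\eta$ small enough. In the constructions below, unused groups of features are constant.

### C.1 Isolated points

**Lemma 3.** Let $z_1,\dots,z_M$ be distinct locations that occur in $\mathcal T$, with multiplicities $n_1,\dots,n_M$, and do not occur in $\mathcal S$. Suppose that for each $i$ there are a weight $w^i$ and a number $\delta_i$ such that

- every other location of $\mathcal S\cup\mathcal T$ is at $d_{w^i}$-distance at least $\delta_i$ from $z_i$, and
- $n_i\delta_i>\gamma\,\mathrm{OPT}(w^i)$.

Then every $\gamma$-competitive batch contains all the $z_i$, and every $\gamma$-competitive learner needs at least $M/3$ queries.

*Proof.* A batch that omits $z_i$ has cost at least $n_i\delta_i$ under $w^i$. This proves the first claim.

The functions $f_i^\pm(x)=\pm\max\{0,\delta_i-d_{w^i}(x,z_i)\}$ belong to $\mathrm{Lip}(w^i)$. They vanish at every data location except $z_i$. Run a learner that makes at most $N$ queries on identically zero labels. Some $z_i$ is queried with probability at most $N/M$.

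Whenever $z_i$ is not queried, the same run and the same output occur for $f_i^+$ and for $f_i^-$. Since $\|f_i^+-f_i^-\|=2n_i\delta_i$, this output fails for at least one of the two functions. The two failure probabilities sum to at most $2/3$, so $1-N/M\le2/3$. ∎

### C.2 The quadratic lower bound

Let $q=\lfloor(s-1)/2\rfloor\ge s/4$ and $E=q^2+q$, and let $R>4\gamma+1$ be an integer. For $1\le a,b\le q$, put in $\mathcal T$ the point
$$z_{ab}=(R^{2qa},R^{2b})\quad\text{with multiplicity}\quad n_{ab}=R^{E-qa-b}.$$
Call the $2q$ points $(R^{2qa},0)$ and $(0,R^{2b})$ *anchors*. Let $\mathcal S$ consist of $\min(m,2q)$ distinct anchors, repeated as needed to reach size $m$. Add the remaining anchors to $\mathcal T$. There are at most $K-1$ of them, since $2q\le m+K-1$.

The integers $t_{ab}=qa-b$ are distinct. Under the weight $(R^{-t},R^t)$, the distances from $z_{ab}$ to its two anchors are $R^{qa+b\pm(t-t_{ab})}$. Sending all copies of $z_{ab}$ to the nearer one costs $R^{E-|t-t_{ab}|}$.

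Let $w^{ab}$ be the weight with $t=t_{ab}$. The batch consisting of $z_{ab}$ and the anchors in $\mathcal T$ shows that
$$\mathrm{OPT}(w^{ab})\le 2\sum_{k\ge1}R^{E-k}=\frac{2R^E}{R-1}.$$

Under $w^{ab}$, both weighted coordinates of $z_{ab}$ equal $R^{qa+b}$. Any other location differs from $z_{ab}$ in some coordinate, where its value is zero or a different power of $R$. We may therefore take $\delta_{ab}=R^{qa+b}/2$. Then
$$n_{ab}\delta_{ab}=R^E/2>\gamma\,\mathrm{OPT}(w^{ab}).$$
Lemma 3 applies with $M=q^2\ge s^2/16$. This completes parts 1 and 2. ∎

### C.3 The thresholds

**Risk, $\gamma<1$.** In the first group, take $\mathcal T=\{0,e_1,\dots,e_k\}\subset\mathbb R^k$, where the $e_i$ are the standard basis vectors. Put the sources at $0$. For $w=(1,0,\dots,0)$ we have $\mathrm{OPT}(w)\le k$. Let $f(x)=\langle\sigma,x^{(1)}\rangle$ with $\sigma$ uniform in $\{\pm1\}^k$, so that $f\in\mathrm{Lip}(w)$.

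Clipping the predictions to $[-1,1]$ does not increase the error. Condition on the run of a learner that makes at most $N$ queries. The errors at the unqueried points $e_i$ are then independent, lie in $[0,2]$, and have mean 1. So for fixed $N$, the error exceeds $\gamma k$ with probability tending to one as $k\to\infty$. For large $k$, some fixed $\sigma$ makes the learner fail with probability greater than $1/3$.

**Criterion, $\gamma<2$.** Fix $N$, and choose $\eta\in(0,1)$ with $\gamma(1+2\eta)<2$. Use three groups. Let $\mathcal T$ consist of the bulk points $(e_1,0,0),\dots,(e_k,0,0)$ and the points $z_i=(0,\eta^{-i},\eta^{i})$ for $1\le i\le N+1$. Put the sources at $(e_1,0,0)$.

Under $w^i=(1,\eta^{1+i},\eta^{1-i})$, each bulk point is at distance $1+2\eta$ from $z_i$, and at distance at least 2 from every other location. So $\mathrm{OPT}(w^i)\le(1+2\eta)k+O(1)$ as $k\to\infty$. A batch of size $N$ omits some $z_i$, and then costs at least $2(k-N-1)$ under $w^i$. For large $k$ it is not $\gamma$-competitive. ∎

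## D Proof of Theorem 2

### D.1 A hard pool of polynomial size

Let $q=\lfloor K^{1/p}/2\rfloor$, so that $q\ge2$ and $q\ge K^{1/p}/4$. Identify the features with the leaves of a complete binary tree. Let $\xi$ range over the assignments of a digit $\xi_v\in\{0,\dots,q-1\}$ to each of the $2p-1$ nodes. There are $n=q^{2p-1}$ assignments, and this number lies in the stated range.

For a leaf $j$, read the digits on the path from the root to $j$, replacing $\xi_v$ by $q-1-\xi_v$ whenever the path turns right at $v$. Let $a_j(\xi)$ be the integer with this base-$q$ expansion, with the root giving the most significant digit. Fix $R>2\gamma np$ and set
$$z(\xi)=\big(R^{a_j(\xi)}\big)_{j\le p},\qquad w^\xi=\big(R^{-a_j(\xi)}\big)_{j\le p}.$$
The pool consists of the points $z(\xi)$, which are distinct because every node lies on a path from the root to a leaf. Put the sources at the origin. Under $w^\xi$, every other location is at distance at least $1/2$ from $z(\xi)$.

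Fix $\xi$. The *pattern* of an assignment $\zeta$ records, for each leaf $j$, the value $a_j(\zeta)$ if $a_j(\zeta)\ge a_j(\xi)$, and a blank otherwise. A blank coordinate has weighted value in $(0,1/R]$. Two points with the same pattern are therefore within distance $p/R$ under $w^\xi$.

Let $P(k)$ be the largest number of patterns, over all $\xi$, for the tree with $k$ leaves. Then $P(1)\le q$. In the tree with $2k$ leaves there are two cases.

- If $\zeta$ and $\xi$ have the same root digit, the pattern is determined by the patterns of the two subtrees.
- If the root digits differ, all the leaves of one subtree are blank. This is the right subtree if the root digit of $\zeta$ is larger, and the left one otherwise. The pattern is determined by the root digit and the $2k-1$ digits of the other subtree.

Hence
$$P(2k)\le P(k)^2+q^{2k}.$$
Since $(2^k-1)^2+1\le2^{2k}-1$, induction gives $P(k)\le(2^k-1)q^k$. In particular $P(p)\le(2q)^p\le K$.

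Choosing one target point per pattern gives $\mathrm{OPT}(w^\xi)\le np/R<1/(2\gamma)$. Lemma 3 now applies to all $n$ points. ∎

### D.2 An upper bound for growing dimension

We replace the pair $u,v$ of Lemma 2 by a fractional cover of total weight close to 2. Two published results are used.

**Domination theorem** (Alon et al., 2006). *Given an odd number $h$ of linear orders on a finite set, there is a subset of size $O(h\log 2h)$ such that every other element lies below some single member of the subset in a majority of the orders.*

**Shearer's inequality** (Chung et al., 1986). *Let $Z\subset\mathbb Z^p$ be finite. If each coordinate belongs to at least $k$ of the sets $I_1,\dots,I_L$, then $|Z|^k\le\prod_i|Z_{I_i}|$, where $Z_I$ is the projection of $Z$ on the coordinates in $I$.*

**Lemma 4.** Let $\tau\in(0,1/8]$, $L=\lceil\ln(2p)/(2\tau^2)\rceil$ and $k=\lceil(1/2-2\tau)L\rceil$. Every finite $V\subset\mathbb R^p$ has a subset $V_0$ of size $\exp(O_\tau(p))$ with the following property. For each $w\in V$ there are $u^1,\dots,u^L\in V_0$ such that, for every $j$, at least $k$ indices $i$ satisfy $u^i_j\ge w_j$.

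*Proof.* Each coordinate orders $V$, with ties broken arbitrarily. Let $h$ be the least odd integer with $h\ge p/\tau$. Apply the domination theorem to each of the at most $2^{h+p}$ multisets of $h$ coordinates. Let $V_0$ be the union of the resulting subsets.

Fix $w\in V$. Any distribution $\pi$ on the coordinates is within $1/h$, in each entry, of the frequency vector of one of these multisets. So some $u\in V_0$, possibly $w$ itself, satisfies
$$\pi\{j:u_j\ge w_j\}\ge1/2-\tau .$$
By the minimax theorem, there is a distribution on $V_0$ under which $\Pr[u_j\ge w_j]\ge1/2-\tau$ for every $j$. Draw $L$ independent samples from it. By Hoeffding's inequality, the conclusion fails with probability at most $p\,e^{-2\tau^2L}\le1/2$. ∎

*Proof of Theorem 2, part 2.* Choose $\tau\le1/8$ with $2/(1-4\tau)\le2+\delta$, so that $L/k\le2+\delta$. Take $V$ from Lemma 1 with $\alpha=1$, and $V_0$ from Lemma 4. We construct one partition for each tuple $(u^1,\dots,u^L)\in V_0^L$. There are $(2p)^{O_\delta(p)}$ tuples.

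Let $v_j$ be the $k$-th largest of $u_j^1,\dots,u_j^L$, and let $I_i=\{j:u^i_j\ge v_j\}$. Each coordinate belongs to at least $k$ of the sets $I_i$. By Lemma 4, every $w\in V$ satisfies $w\le v$ for some tuple.

Put $\lambda=1/(p(L+1))$ and
$$\rho(x)=\frac1n+\sum_{i=1}^L g_{u^i}(x),\qquad\text{so that}\qquad\|\rho\|\le L+1 .$$
Let $r(x)$ be the least integer power of two with $r(x)\ge\rho(x)$. It takes at most $\log_2(n(L+1))+2$ values. Partition the points with $r(x)=r$ by the grid whose side in coordinate $j$ is $\lambda r/v_j$. Mark any point in each cell.

The function $g=p\lambda r/2$ is constant on cells and satisfies (1) for every $w\le v$. Moreover $\|g\|\le p\lambda\|\rho\|\le1$. By Lemma 1, these partitions form a portfolio of ratio 1.

It remains to count the cells. Fix $r$, and let $Z\subset\mathbb Z^p$ index the occupied grid boxes. If $r(x)=r$ and $j\in I_i$, then
$$|x_j-c_{u^i}(x)_j|\le g_{u^i}(x)/u^i_j\le r/v_j .$$
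Since $c_{u^i}$ takes at most $s$ values, we get $|Z_{I_i}|\le s(2/\lambda+2)^p$. Shearer's inequality gives
$$|Z|\le\big(s(2/\lambda+2)^p\big)^{L/k}\le s^{2+\delta}(2p)^{O_\delta(p)}.$$
Summing over $r$, each partition has at most $s^{2+\delta}(2p)^{O_\delta(p)}\log(2n)$ cells. Proposition 2 completes the proof. ∎
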